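# A One-Pass Proof of the Convex Polytope Machine Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the generalization bound for the Convex Polytope Machine (CPM), a classifier that scores an instance by the maximum of $K$ linear functions. For i.i.d. examples with $\mathbb E\|\mathbf x\|^2\le R^2$ and sub-classifier norms at most $B_1,\dots,B_K$, the risk is, with high probability, at most the empirical hinge loss plus $2R\sum_k B_k/\sqrt n$ plus the usual confidence term. The standard proof combines McDiarmid's inequality, symmetrization, the contraction lemma and a lemma on maxima of function classes. Ours consists of one inequality about a single example and one induction over the training set. Its only auxiliary result is Hoeffding's lemma, whose proof we include. The same argument bounds the average conditional risk when each input is independent of the past but the labels are chosen adaptively.

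## 1 Introduction

Classifiers used on text, images and web data often have more parameters than training examples. Useful guarantees for them must depend on the size of the weights rather than on their number. Kantchelian *et al.* [1] gave such a guarantee for the CPM: for bounded inputs, its capacity is controlled by the sum of the norms of its sub-classifiers.

We prove their theorem by a direct argument that fits on a page. It gives the constant $2$ for inputs in the unit ball and, more generally, needs only a second moment bound on the inputs. The bound and its constants are known. Our contribution is the proof.

The usual argument reveals the training examples one at a time and tracks the conditional expectation of the worst gap between true and empirical loss. This martingale is easily shown to stay near its starting value. That value, however, is unknown, and all the remaining lemmas serve to estimate it.

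We track a different quantity, in which each example not yet revealed is replaced by a random *linear* function of the weights. At the start everything is linear, so the Cauchy–Schwarz inequality bounds the initial value. At the end we have exactly the worst gap. It remains to check that exchanging one linear term for a real example cannot increase the quantity on average. This follows from comparing two independent draws of the worst polytope.

Section 2 reviews earlier proofs and the ideas we borrow. Section 3 states the bound, Section 4 proves it, and Section 5 compares the proof with the alternatives.

## 2 Related Work

Kantchelian *et al.* bound the Rademacher complexity of the polytope class and then apply a risk bound of Bartlett and Mendelson [2]; we rely here on the outline in [1, Sec. 3.4]. The simplest complete proofs we know of follow two routes. The first is the margin analysis of Koltchinskii and Panchenko [3], in the form given by Mohri *et al.* [4, Thm. 3.3, Lem. 5.7, Lem. 9.1, Thm. 5.10]. It applies McDiarmid's inequality [5], symmetrizes, removes the loss by the contraction lemma [6], and removes the maximum by further contractions. The second uses the vector contraction inequality of Maurer [7] (see also Cortes *et al.* [8]), which removes the loss and the maximum together. Maurer's proof extends a two-point comparison of Meir and Zhang [9] by giving each coordinate its own random sign. His one-step lemma is the closest precedent for our Lemma 1, and we take both devices from this line of work. His lemma applies to a process that has already been symmetrized, whereas ours applies to the example itself. For this we use a resampling identity familiar from the stability analysis of Bousquet and Elisseeff [10]. Khribch and Chérief-Abdellatif also obtain a contraction principle without symmetrization, for sums with centered scalar coefficients [11].

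Rakhlin *et al.* design online learning algorithms from potentials in which future rounds are replaced by random signs [12], and Rakhlin and Sridharan derive martingale tail bounds from regret inequalities [13]. Our potential is of this type, although we need no algorithm or minimax theorem. Rakhlin *et al.* [14] and Okoroafor *et al.* [15] treat i.i.d. inputs with adaptive labels by sequential symmetrization. Foster and Rakhlin [16] and Attias and Kontorovich [17] use covering numbers to improve the growth in $K$, for equal norms, from $K$ to $\sqrt K$. Their bounds carry logarithmic factors in $n$, so they do not imply the theorem of [1].

Our proof simplifies the two standard routes by 1) using a supermartingale with an explicit initial bound, so that one induction gives both the capacity term and the confidence term, 2) obtaining the two points of the comparison by resampling a maximizer, which removes the symmetrization lemma, and 3) handling the loss and all $K$ faces at once, without induction on $K$ or Khintchine's inequality.

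## 3 Generalization of Convex Polytopes

We fix notation and then state the bound.

### 3.1 Setup and Model Space

An example is a pair $s=(\mathbf x,y)\in\mathbb R^d\times\{-1,1\}$. A matrix $\mathbf W\in\mathbb R^{K\times d}$ with rows $\mathbf W_1,\dots,\mathbf W_K$ defines the score $f_{\mathbf W}(\mathbf x)=\max_k\mathbf W_k\mathbf x$. With $\|\cdot\|$ the Euclidean norm and $B_1,\dots,B_K\ge0$, put

$$\mathcal W_B=\{\mathbf W:\|\mathbf W_k\|\le B_k\text{ for all }k\},\qquad \mathcal F_{K,B}=\{f_{\mathbf W}:\mathbf W\in\mathcal W_B\}.$$

Given a distribution $P$ on examples, define the clipped hinge loss, its mean, and their *gap*:

$$\ell(\mathbf W,s)=\min\bigl(1,\max(0,1-yf_{\mathbf W}(\mathbf x))\bigr),\qquad L(\mathbf W)=\mathbb E_{s\sim P}\,\ell(\mathbf W,s),\qquad g(\mathbf W,s)=L(\mathbf W)-\ell(\mathbf W,s).$$

The loss $\ell$ takes values in $[0,1]$. It is at least the indicator of $yf_{\mathbf W}(\mathbf x)\le0$ and at most the hinge loss. Clipping does not increase distances, and a maximum moves no further than its most displaced argument, so

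$$|\ell(\mathbf U,s)-\ell(\mathbf V,s)|\le\max_k|(\mathbf U_k-\mathbf V_k)\mathbf x|.\tag{1}$$

### 3.2 The Bound

**Theorem 1.** *Let $P$ be a distribution on $\mathbb R^d\times\{-1,1\}$ with $\mathbb E\|\mathbf x\|^2\le R^2$. Fix integers $n,K\ge1$, numbers $B_1,\dots,B_K\ge0$, and $\delta\in(0,1)$. With probability at least $1-\delta$ over $n$ independent examples $s_i=(\mathbf x_i,y_i)$ drawn from $P$, every $f\in\mathcal F_{K,B}$ satisfies*

$$P(yf(\mathbf x)\le0)\le\frac1n\sum_{i=1}^n\max(0,1-y_if(\mathbf x_i))+2R\,\frac{\sum_kB_k}{\sqrt n}+\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

Theorem 1 of [1] is this inequality with an unspecified constant $A$ in place of $2R$, and with the larger $\ln(2/\delta)$ in place of $\ln(1/\delta)$. It is stated over an input domain $\mathcal X$ whose boundedness is left implicit. Some such condition is needed, since Appendix B shows that no constant works for unrestricted inputs. For any $\mathcal X$ inside the ball of radius $R$, we recover the full statement with $A=2R$, independently of $P$, $d$, $n$, $K$, $B$ and $\delta$. For $\delta\ge1$ there is nothing to prove.

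## 4 Exchange-based Proof

We first exchange a single example for a linear term, and then repeat the exchange along the training set.

### 4.1 Exchanging One Example

**Lemma 1.** *Let $\mathcal W$ be a finite nonempty set of $K\times d$ matrices and let $u:\mathcal W\to\mathbb R$ be any function. Let $s=(\mathbf x,y)\sim P$ with $\mathbb E\|\mathbf x\|<\infty$, and let $\sigma$ be uniform on $\{-1,1\}^K$ and independent of $s$. Then*

$$\mathbb E\max_{\mathbf W\in\mathcal W}\bigl[u(\mathbf W)+g(\mathbf W,s)\bigr]\le\mathbb E\max_{\mathbf W\in\mathcal W}\bigl[u(\mathbf W)+2\sigma^\top\mathbf W\mathbf x\bigr].$$

*Proof.* Let $\mathbf U=\mathbf U(s)$ attain the maximum on the left, with ties broken in a fixed order. Let $\mathbf V$ have the same law as $\mathbf U$ and be independent of $(s,\sigma)$. Then $\mathbb EL(\mathbf U)=\mathbb EL(\mathbf V)=\mathbb E\ell(\mathbf V,s)$, so by (1) the left side is

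$$\mathbb E\bigl[u(\mathbf U)+\ell(\mathbf V,s)-\ell(\mathbf U,s)\bigr]\le\mathbb Eu(\mathbf U)+\mathbb E\max_k|(\mathbf U_k-\mathbf V_k)\mathbf x|.\tag{2}$$

Let $a$ and $b$ be the values at $\mathbf U$ and $\mathbf V$ of $u(\mathbf W)+2\sigma^\top\mathbf W\mathbf x$. Since $\max(a,b)=\frac{a+b}2+\frac{|a-b|}2$, averaging over $\sigma$ alone gives, for every $k$,

$$\mathbb E_\sigma\max(a,b)\ge\mathbb E_\sigma\frac{a+b}2+\Bigl|\mathbb E_\sigma\,\sigma_k\frac{a-b}2\Bigr|=\frac{u(\mathbf U)+u(\mathbf V)}2+|(\mathbf U_k-\mathbf V_k)\mathbf x|.$$

Maximize over $k$ and average over $(s,\mathbf V)$. As $\mathbb Eu(\mathbf V)=\mathbb Eu(\mathbf U)$, the right side of the lemma is at least the right side of (2). ∎

### 4.2 One Pass over the Training Set

*Proof of Theorem 1.* Put $\varepsilon=\sqrt{\ln(1/\delta)/(2n)}$. Because $\ell$ lies between the 0-1 loss and the hinge loss, it suffices to prove, for $\mathcal W=\mathcal W_B$, that

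$$\Pr\Bigl(\sup_{\mathbf W\in\mathcal W}\sum_{i=1}^ng(\mathbf W,s_i)>2R\sqrt n\sum_kB_k+n\varepsilon\Bigr)\le\delta.\tag{3}$$

We may take $\mathcal W$ to be a finite subset of $\mathcal W_B$. Indeed, $g$ is continuous in $\mathbf W$ by (1), so along increasing finite subsets with dense union, the events in (3) increase to the event for $\mathcal W_B$.

Draw independent uniform vectors $\sigma^1,\dots,\sigma^n\in\{-1,1\}^K$, independent of the examples. For $0\le t\le n$, define

$$\Phi_t=\mathbb E\Bigl[\,\max_{\mathbf W\in\mathcal W}\Bigl(\sum_{i\le t}g(\mathbf W,s_i)+2\sum_{i>t}(\sigma^i)^\top\mathbf W\mathbf x_i\Bigr)\Bigm|s_1,\dots,s_t\Bigr].$$

The final value $\Phi_n$ is the supremum in (3). For the initial value, Cauchy–Schwarz and the identity $\mathbb E\|\sum_i\sigma^i_k\mathbf x_i\|^2=\sum_i\mathbb E\|\mathbf x_i\|^2$ give

$$\Phi_0\le2\sum_kB_k\,\mathbb E\Bigl\|\sum_i\sigma^i_k\mathbf x_i\Bigr\|\le2R\sqrt n\sum_kB_k.\tag{4}$$

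Now fix $s_1,\dots,s_{t-1}$, and let $u(\mathbf W)$ collect the terms with $i\ne t$ inside the maximum. These terms are the same in $\Phi_t$ and $\Phi_{t-1}$, and they are independent of $(s_t,\sigma^t)$. Applying Lemma 1 for each $u$ and averaging gives

$$\mathbb E_{s_t}\Phi_t\le\Phi_{t-1}.$$

Moreover, since $0\le\ell\le1$, the value of $\Phi_t$ stays in an interval of length $1$ as $s_t$ varies. Hoeffding's lemma (Appendix A) therefore gives $\mathbb E_{s_t}e^{\lambda\Phi_t}\le e^{\lambda\Phi_{t-1}+\lambda^2/8}$ for $\lambda>0$. By induction, $\mathbb Ee^{\lambda(\Phi_n-\Phi_0)}\le e^{n\lambda^2/8}$. Markov's inequality with $\lambda=4\varepsilon$ yields

$$\Pr(\Phi_n>\Phi_0+n\varepsilon)\le e^{n\lambda^2/8-\lambda n\varepsilon}=e^{-2n\varepsilon^2}=\delta.$$

Together with (4), this proves (3). ∎

## 5 Evaluation

We compare the steps that each proof requires, and then record an extension that needs no further argument.

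### 5.1 Comparison of Proofs

A proof can be made short by citation, so Table 1 lists what each route needs when written out from the same starting point, Hoeffding's lemma.

| Step | Scalar contraction [3, 4] | Vector contraction [7] | Section 4 |
|---|---|---|---|
| Exponential moment induction over the sample | yes | yes | yes |
| Two-point comparison | yes | yes | yes |
| Cauchy–Schwarz for linear functions | yes | yes | yes |
| Symmetrization lemma | yes | yes | no |
| Second induction over the sample, for contraction | yes | yes | no |
| Lemma on maxima, with induction on $K$ | yes | no | no |
| Khintchine's inequality | no | yes | no |
| Resulting $A$ on the unit ball | $2$ | $2\sqrt2$ | $2$ |

Table 1: Steps in three complete proofs. In the two earlier routes, the first row is the proof of McDiarmid's inequality.

**Discussion.** Specializing Maurer's argument to the sup norm in (1) would remove Khintchine's inequality, but it would leave the symmetrization lemma and the second induction. Both earlier routes use symmetrization to attach a random sign to each loss. Contraction then removes that sign, using it only to produce two maximizers, one for each of its values. In Lemma 1 the two maximizers are simply $\mathbf U$ and an independent copy, and all that remains of symmetrization is the identity $\mathbb EL(\mathbf U)=\mathbb E\ell(\mathbf V,s)$. Since the lemma concerns a real example, it fits inside the induction that concentration requires anyway. The Rademacher complexities of the loss class and of the polytope class never appear.

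### 5.2 Adaptive Labels

Drifting data is one of the motivations for the CPM [1]. McDiarmid's inequality and ordinary symmetrization assume independent examples, but our linear terms involve no labels. We therefore also get a bound of the kind studied in [14, 15], without sequential symmetrization.

**Proposition 1.** *Let $s_1,\dots,s_n$ be random examples such that each $\mathbf x_t$ is independent of $(s_1,\dots,s_{t-1})$ and $\mathbb E\|\mathbf x_t\|^2\le R^2$. Let $P_t$ be the conditional law of $s_t$ given $s_1,\dots,s_{t-1}$. Then the conclusion of Theorem 1 holds with $\frac1n\sum_tP_t(yf(\mathbf x)\le0)$ on the left.*

*Proof.* In Section 4.2, replace $g(\mathbf W,s_i)$ by $\int\ell(\mathbf W,\cdot)\,dP_i-\ell(\mathbf W,s_i)$. This depends only on $s_1,\dots,s_i$ and is continuous in $\mathbf W$. The hypothesis makes $(\mathbf x_{t+1},\dots,\mathbf x_n)$ independent of $(s_1,\dots,s_t)$. Hence, once $s_1,\dots,s_{t-1}$ are fixed, $P_t$ is fixed and $u$ is again independent of $(s_t,\sigma^t)$. Apply Lemma 1 with $P_t$ in place of $P$. All other steps are unchanged. ∎

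## 6 Conclusion

For inputs with second moment at most $R^2$, the CPM generalization bound holds with $A=2R$, and it follows from one exchange inequality applied once per training example. The proof matches the constant of the textbook route while dispensing with its symmetrization lemma, its second induction over the sample and its induction over the faces. It does not address the conjecture in [1] of a bound independent of $K$.

## Appendix

### A Hoeffding's Lemma

**Lemma 2** (Hoeffding [18]). *If a random variable $\xi$ takes values in an interval of length $1$, then $\mathbb Ee^{\lambda\xi}\le e^{\lambda\mathbb E\xi+\lambda^2/8}$ for every real $\lambda$.*

*Proof.* We recall the standard argument. The function $\psi(\lambda)=\ln\mathbb Ee^{\lambda\xi}$ has $\psi(0)=0$ and $\psi'(0)=\mathbb E\xi$. Its second derivative is the variance of $\xi$ under the law reweighted in proportion to $e^{\lambda\xi}$. That variance is at most $1/4$, because $\xi$ is within $1/2$ of the midpoint of the interval. Taylor's theorem gives the claim. ∎

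### B Need for a Scale Assumption

We show that the inequality of [1] fails for every constant $A$ if $\mathcal X=\mathbb R^3$. For $1\le j\le2n$, let $\mathbf v_j=(1,j,j^2)$ and $\mathbf w_j=(1-j^2,2j,-1)$, so that $\mathbf w_j\cdot\mathbf v_l=1-(l-j)^2$. Given $M>0$, let $y=1$ and let $\mathbf x$ be uniform on the $2n$ points $M\mathbf v_j$. Take $K=n$ and set every $B_k$ equal to $\max_j\|\mathbf w_j\|/M$.

For any training set $\mathbf x_i=M\mathbf v_{j_i}$, choose the rows $\mathbf W_i=\mathbf w_{j_i}/M$. The score is $1$ at every training point and at most $0$ at every other point of the support. The empirical hinge loss is therefore $0$, while the risk is at least $1/2$. Fix $\delta\in(0,1)$, take $n$ large enough that the confidence term is below $1/4$, and then take $M$ large enough that $A\sum_kB_k/\sqrt n<1/4$. The inequality now fails for every training set. Appending a constant bias coordinate with weight zero leaves the example intact.
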